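# Exact Queueing Delay Minimization in Overloaded Fluid Networks with Arbitrary Topology and Link Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study queueing delay in initially empty, single-commodity fluid networks with arbitrary topology and link capacities. For constant arrival rates, we give an explicit static policy that simultaneously minimizes the average delay, the maximum ingress delay and every nondecreasing convex delay cost. It is optimal among all policies, including dynamic ones that know the future and reorder packets. We also give a necessary and sufficient condition for a loop-free static policy to be optimal. This settles a conjecture of Wu, Wu and Modiano on multi-stage networks: it is false as stated, and true under a pooling condition and a connectivity condition, neither of which can be dropped. We then let the arrival rates vary in time within any one of finitely many polyhedral cones that cover the positive orthant, and show that a causal policy still minimizes every nondecreasing convex delay cost. When link capacities are unlimited, or buffering is confined to the ingress nodes, we characterize exactly the scale-invariant sets of positive rate vectors that admit such a policy.

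## I. Introduction

A network is overloaded when traffic arrives faster than any routing can remove it. Queues then grow throughout the overload, and steady-state delay formulas do not apply. Wu, Wu and Modiano [1] proposed to minimize the delay of the packets that arrive in a bounded window $[0,T]$, using a fluid model in which a packet may leave through any egress node it can reach.

Their main theorem [1, Theorem 3] concerns multi-stage networks with unlimited link capacities and constant arrival rates. It states that a static policy minimizes the average delay and the maximum ingress delay if it has maximum throughput and all nodes of each layer have the same ratio of ingress rate to egress rate. The comparison is with other static policies. They conjecture that the condition is also necessary, and they leave multi-hop networks, general topologies and general capacities open.

Layerwise proportionality can fail in very small networks. Let two ingress nodes, each with arrival rate $4$, feed a server of rate $3$ over links of capacities $1$ and $4$. Proportional link rates cannot exceed $(1,1)$, which gives average delay $3T/2$. The rates $(1,2)$ give average delay $T$. The network has two nested bottlenecks, and proportionality should be imposed within each bottleneck separately.

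Several earlier results bear on this problem. Hajek and Ogier [2] minimize total delay in single-destination fluid networks with constant inputs. Ogier [3] and Fleischer [4] compute flows that maximize the amount delivered by every time, for piecewise-constant data known in advance. The minimum *average* delay is therefore already computable offline. These works do not control how the delay is distributed among packets, nor do they describe the optimal static policies of [1].

The nested bottleneck decomposition that we use is due to Megiddo [5] and Fujishige [6]. Related decompositions describe the most balanced queue growth under overload [7] and the behavior of first-come-first-served (FCFS) parallel server systems [8], [9]. For a single queue, FCFS is known to minimize convex waiting costs [10]. Our lower bound uses cuts that change over time, a standard tool for continuous-time flows [3], [11].

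Our contributions, all for initially empty networks, are the following.

(i) For constant arrival rates, any topology and any capacities, one static policy minimizes both metrics of [1] and every nondecreasing convex delay cost, among all policies (Theorem 1).

(ii) We characterize all optimal loop-free static policies (Theorem 2), disprove the conjecture of [1], and prove a corrected version (Corollary 1).

(iii) We extend optimality for convex costs to time-varying arrivals whose bottlenecks remain compatible over time (Theorem 3). In a fully connected multi-stage network with unlimited link capacities, this covers every bounded arrival process.

(iv) With unlimited link capacities or ingress-only buffering, this compatibility is necessary. If it fails on a scale-invariant set of positive rate vectors, no causal policy minimizes even the total squared delay for all arrivals drawn from that set (Theorem 4).

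Section II gives the model. Sections III and IV treat static and dynamic policies. Section V compares policies on exactly solvable examples, and Section VI gives two extensions. The longer proofs are in the Appendix.

## II. Models, Definitions and Problem Formulation

### A. Network Model: Topology and Dynamics

The network is a finite directed graph $(\mathcal V,\mathcal E)$, possibly with cycles. Link $e$ has capacity $c_e\in(0,\infty]$. We represent service at an egress node $v$ by a *service link* $(v,z)$ of finite capacity $\mu_v$ to a virtual sink $z\notin\mathcal V$. "Unlimited link capacities" means that all other links have infinite capacity.

The set of ingress nodes is $I$. Each has a path to $z$ and, as in [1], no incoming link. A node that both generates and relays traffic is modeled with a separate injection buffer, attached by a link of infinite capacity. Fluid arrives at $i\in I$ at a bounded measurable rate $\lambda_i(s)$ for $s\ge0$. We call its particles packets. The network is empty at time $0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

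A *policy* assigns trajectories to packets. A trajectory is a walk from the packet's ingress node, together with nondecreasing times, no earlier than its arrival, at which the links are crossed. Crossing a link takes no time, and packets may wait at any node. Formally, a policy is a measure on trajectories with arrival marginals $\lambda_i(s)\,ds$. Its only constraint is that at most $c_e(t'-t)$ units cross link $e$ during any interval $[t,t']$ with $t<t'$.

A policy may thus use future information and any service order. A deterministic rule for choosing the policy is *causal* if the packet movements up to each time depend only on the arrivals up to that time.

### B. Network Overload

For $S\subseteq I$, let $f(S)$ be the maximum flow from $S$ to $z$. We use two standard facts.

First, $f$ is nondecreasing and submodular, and the supply vectors that a static flow can route to $z$ form the polymatroid [5]
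$$P=\{x\in\mathbb R_+^I:\ x(S)\le f(S)\text{ for all }S\subseteq I\}.$$
A set $S$ is *tight* for $x$ if $x(S)=f(S)$. By submodularity, the tight sets of $x\in P$ are closed under union and intersection.

Second, call the sets $\{i:\omega_i>\alpha\}$, $\alpha\ge0$, the *level sets* of a vector $\omega\ge0$. Edmonds' greedy theorem [12] states that $\max_{x\in P}\omega\cdot x=\int_0^\infty f(\{i:\omega_i>\alpha\})\,d\alpha$. Hence
$$x\in P\text{ maximizes }\omega\cdot x\iff\text{every level set of }\omega\text{ is tight for }x.\tag{1}$$

A constant rate vector $\lambda$ overloads the network when $\lambda\notin P$. The next definition measures the overload at each ingress node.

**Definition 1.** A *factorization* of $\lambda\ge0$ is a pair $(\theta,r)$ such that $\theta\ge0$, $r\in P$, $r(I)=f(I)$, $\lambda_i=\theta_ir_i$ for all $i$, and every level set of $\theta$ is tight for $r$.

We think of $r_i$ as the share of capacity given to $i$, of $\theta_i$ as its load, and of the level sets of $\theta$ as the bottlenecks. The following lemma restates the existence and uniqueness of the lexicographically optimal base [6].

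**Lemma 1.** *Every $\lambda>0$ has a unique factorization $(\theta(\lambda),r(\lambda))$, and*
$$\max_i\theta_i=\max_{S\ne\emptyset}\lambda(S)/f(S).\tag{2}$$

*Proof.* The strictly concave function $\sum_i\lambda_i\log x_i$ has a unique maximizer on $P$, which is positive. A positive $r\in P$ is this maximizer exactly when it maximizes $\theta\cdot x$ for $\theta_i=\lambda_i/r_i$. By (1), this says that $(\theta,r)$ is a factorization. Finally, $\lambda(S)\le(\max_i\theta_i)f(S)$ for every $S$, with equality for the set on which $\theta$ is largest. ∎

Scaling $\lambda$ scales $\theta$ and leaves $r$ unchanged.

### C. Queueing Delay Characterization

Let $\lambda>0$ be constant. We describe a *static policy* by its actual link rates $0\le y_e\le c_e$, including those of the service links. They must satisfy
$$\mathrm{out}_v:=\sum_{v'}y_{vv'}\ \le\ \mathrm{in}_v:=\lambda_v+\sum_{v'}y_{v'v},$$
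where $\lambda_v=0$ for $v\notin I$. Each node serves its queue FCFS and splits its output in proportion to $y$. In a multi-stage network, the actual rates $\tilde{\mathbf g}$ of [1, Section VI-B], together with $y_{vz}=\min\{\mathrm{in}_v,\mu_v\}$, form such a vector.

A link is *used* if $y_e>0$, and a node is *active* if $\mathrm{in}_v>0$. The policy is *loop-free* if its used links contain no directed cycle, which is automatic in multi-stage networks. An active node with $\mathrm{out}_v=0$ causes infinite delay, so we exclude such policies.

At an active node put $\gamma_v=\mathrm{in}_v/\mathrm{out}_v\ge1$. A packet that reaches $v$ at time $t$ finds a backlog of $(\mathrm{in}_v-\mathrm{out}_v)t$, so it leaves at time $\gamma_vt$. For a loop-free policy and a used path $p$ from an ingress node $i(p)$ to $z$, put
$$w_p=\prod_{(v,v')\in p}\frac{y_{vv'}}{\mathrm{out}_v},\qquad \Gamma_p=\prod_{(v,v')\in p}\gamma_v .\tag{3}$$
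A fraction $w_p$ of the packets of $i(p)$ follows $p$. Such a packet has delay $(\Gamma_p-1)s$ if it arrives at time $s$.

### D. Problem Formulation

Consider the packets that arrive in $[0,T]$. As in [1], $\bar D_{\rm avg}$ is their average delay, $\bar D_i$ is the average over those entering at $i$, and $\bar D_{\max}=\max_i\bar D_i$. For a nondecreasing convex function $\varphi:[0,\infty)\to[0,\infty)$, let $J_\varphi$ be the integral of $\varphi(\text{delay})$ over these packets.

For $0\le s\le t$, let $Q(s,t)$ be the mass of packets that arrived by time $s$ and have not departed by time $t$.

**Definition 2.** A policy is *universally optimal* if it minimizes $Q(s,t)$ among all policies, for every pair $s\le t$.

Minimizing the backlog at all times, as in [3], [4], corresponds to the diagonal $s=t$. The other pairs control the distribution of delay.

**Lemma 2.** *For every $T$, a universally optimal policy minimizes $\bar D_{\rm avg}$, every $J_\varphi$, and the essential supremum of the packet delays.*

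*Proof.* Let $\delta\ge0$. If a packet arrives at $s$ and departs at $t'$, then $(t'-s-\delta)^+$ is the length of $\{t:s+\delta\le t<t'\}$. Integrating over packets, the cost for $\varphi(D)=(D-\delta)^+$ is
$$\int_\delta^\infty Q(\min\{t-\delta,T\},t)\,dt .$$
These costs are therefore all minimized. Every nondecreasing convex $\varphi$ is a constant plus a nonnegative mixture of the functions $(D-\delta)^+$. The essential supremum is the infimum of those $\delta$ for which the displayed cost vanishes. ∎

## III. Static Min-Delay Policy Design

In this section $\lambda>0$ is constant, with factorization $(\theta,r)$. Put
$$\Lambda=\lambda(I),\qquad \eta_i=\max\{\theta_i,1\},\qquad x_i^*=\lambda_i/\eta_i=\min\{\lambda_i,r_i\}.$$

### A. General Networks

Since $x^*\le r$, there is an acyclic flow with supplies $x^*$. Used as a static policy, it holds all queues at the ingress nodes.

**Theorem 1.** *In any network, every acyclic flow with supplies $x^*$ is a universally optimal policy. For every $T$, it also minimizes $\bar D_{\max}$ among all policies. The minimum values are*
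$$\bar D^*_{\rm avg}=\frac{T}{2\Lambda}\sum_{i\in I}\lambda_i(\eta_i-1),\qquad \bar D^*_{\max}=\frac T2\Big(\max_{S\neq\emptyset}\frac{\lambda(S)}{f(S)}-1\Big)^+.\tag{4}$$

Appendix B derives this from Theorem 3. Other static policies, which queue packets inside the network, may also be optimal. The next theorem identifies them.

**Theorem 2.** *For a loop-free static policy $y$ in any network, the following are equivalent.*

(a) *For some $T>0$, $y$ minimizes $\bar D_{\rm avg}$ among loop-free static policies.*

(b) *$y$ is universally optimal and, for every $T$, minimizes $\bar D_{\max}$ among all policies.*

(c) *$\Gamma_p=\eta_{i(p)}$ for every used path $p$.*

(d) *There are positive labels $h_v$ on the active nodes and on $z$ such that*
$$h_z=1,\qquad h_i=\eta_i\quad(i\in I),\qquad h_v=\gamma_vh_{v'}\quad\text{for every used link }(v,v').\tag{5}$$

*Proof.* (a)⇒(c). The packets on path $p$ reach the sink at rate
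$$x_p=\frac{\lambda_{i(p)}w_p}{\Gamma_p}=\lambda_{i(p)}\prod_{(v,v')\in p}\frac{y_{vv'}}{\mathrm{in}_v}.$$
Sum the last expression over the used paths from $I$ to a node $v$, instead of to $z$. By induction in topological order, the result is $\mathrm{in}_v$. The sum over partial paths ending with the link $(v,v')$ is therefore $y_{vv'}$. The products over all continuations from $v'$ to $z$ sum to at most $1$, because $\mathrm{out}\le\mathrm{in}$ at each node. Thus
$$\sum_{p\ni e}x_p\le y_e\quad\text{for every }e,\text{ with equality on service links.}\tag{6}$$
It follows that $\tilde x_i:=\sum_{p:i(p)=i}x_p$ defines a vector $\tilde x\in P$. Also $\tilde x\le\lambda$, since $\Gamma_p\ge1$.

By (3), $\bar D_{\rm avg}(y)=\frac T{2\Lambda}\sum_p\lambda_{i(p)}w_p(\Gamma_p-1)$. Apply the identity $\Gamma=(\Gamma-\eta)^2/\Gamma+2\eta-\eta^2/\Gamma$ to each path, and use $\lambda_i\eta_i=\eta_i^2x_i^*$. This gives
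$$\frac{2\Lambda}T\big(\bar D_{\rm avg}(y)-\bar D^*_{\rm avg}\big)=\sum_px_p(\Gamma_p-\eta_{i(p)})^2+\sum_i\eta_i^2(x_i^*-\tilde x_i).\tag{7}$$

We claim that the last sum is nonnegative. It suffices to show $\tilde x(S)\le x^*(S)$ for every level set $S$ of $\eta$. If $S=\{i:\theta_i>\alpha\}$ with $\alpha\ge1$, then $\tilde x(S)\le f(S)=r(S)=x^*(S)$. The only other level set is $I$. For it, add the inequality for $\alpha=1$ to the inequalities $\tilde x_i\le\lambda_i=x_i^*$ for the nodes with $\theta_i\le1$.

By Theorem 1 a loop-free static policy attains $\bar D^*_{\rm avg}$. So (a) forces the first sum in (7) to vanish, which is (c).

(c)⇒(b). Every packet has the same delay as under the policy of Theorem 1.

(b)⇒(a) follows from Lemma 2.

(c)⇔(d). Every active node $v$ lies on a used path from $I$ to $z$. Under (c), all used paths from $v$ to $z$ have the same product of ratios $\gamma$, because they can be appended to a common prefix. Taking this product as $h_v$ gives (5). Conversely, (5) telescopes along each used path to give (c). ∎

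The labels have a simple meaning: a packet that reaches $v$ at time $t$ leaves the network at time $h_vt$, whichever route it takes. Similar time-dilation labels appear in the thin flows of dynamic traffic equilibria [13].

### B. Multi-Stage Networks

Let the network have layers $\mathcal V_1=I,\mathcal V_2,\dots,\mathcal V_L$, with links only from each layer to the next and with egress layer $\mathcal V_L$. Put $M=\sum_v\mu_v$.

Call $y$ *layerwise proportional* if $\mathrm{in}_v/\mathrm{out}_v$ is constant on each layer $l<L$ and $\mathrm{in}_v/\mu_v$ is constant on layer $L$. Conjecture 1 of [1] asserts that a static policy minimizes both $\bar D_{\rm avg}$ and $\bar D_{\max}$ if and only if its actual rates are layerwise proportional and have maximum throughput.

**Corollary 1.** *Let $\Lambda>M$. The conjectured equivalence holds for $y$ under the following two conditions.*

- *Pooling: $\lambda(S)/f(S)\le\Lambda/M$ for every nonempty $S\subseteq I$.*
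- *Connectivity: for each $l<L$, the used links between $\mathcal V_l$ and $\mathcal V_{l+1}$ form a connected undirected graph on $\mathcal V_l\cup\mathcal V_{l+1}$.*

*If either condition is dropped, the conjecture is false, even for $L=2$.*

*Proof.* By pooling and (2), $\Lambda=\sum_i\theta_ir_i\le(\Lambda/M)f(I)\le\Lambda$. Hence the maximum throughput is $f(I)=M$, and $\eta_i=\Lambda/M$ for all $i$. By (6), the throughput of $y$ is $\sum_px_p$.

Suppose $y$ is optimal. By (5), two nodes that receive used links from a common node have the same label. Connectivity then makes $h$ constant on each layer $l\ge2$, and $h=\Lambda/M$ on layer $1$. So $\gamma_v=h_v/h_{v'}$ is constant on every layer. The throughput is $\sum_i\lambda_i/\eta_i=M$. Therefore $\mathrm{out}_v=\mu_v$ on layer $L$, and $y$ is layerwise proportional.

Conversely, suppose $y$ is layerwise proportional with throughput $M$. All used paths then have the same product $\Gamma$, and $M=\Lambda/\Gamma$. This is condition (c) of Theorem 2.

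*Without connectivity.* Take the complete $2\times2$ network with unlimited link capacities, $\lambda=(2,2)$ and $\mu=(1,1)$. Pooling holds. Send rate $1$ from the first ingress node to the first egress node, rate $2$ from the second to the second, and nothing on the other links. The ratios are $(2,1)$ on layer $1$ and $(1,2)$ on layer $2$. Both used paths have $\Gamma_p=2=\Lambda/M$, so the policy is optimal. It is not layerwise proportional.

*Without pooling.* In the $2\times1$ network of Section I, $r=(1,2)$ and $\theta=(4,2)$. The link rates $(1,2)$ satisfy connectivity and are optimal by Theorem 1. Their ratios on layer $1$ are $4$ and $2$. ∎

The first counterexample also shows that the necessity clause of [1, Theorem 2] fails when some link rates are zero. The sufficient condition for trees in [1, Theorem 8] already allows unequal ratios within a layer. Condition (5) describes exactly how much freedom there is in any network.

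## IV. Dynamic Min-Delay Policy Design

### A. Time-Varying Arrivals

We now allow both the volume of traffic and its split among the ingress nodes to change over time.

**Definition 3.** An arrival process is *aligned* if it has measurable factorizations $(\theta(s),r(s))$, with $\theta$ bounded, such that every level set of $\theta(s)$ is tight for $r(s')$, for all $s,s'\ge0$.

We need a standard product property of polymatroids. For a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_K=I$, define the *blocks* $B_k=S_k\setminus S_{k-1}$, their capacities $C_k=f(S_k)-f(S_{k-1})$, and
$$P_k=\{x\in\mathbb R_+^{B_k}:\ x(S)\le f(S_{k-1}\cup S)-f(S_{k-1})\text{ for all }S\subseteq B_k\}.$$

**Lemma 3.** *If every $S_k$ is tight for $r\in P$, then $r|_{B_k}\in P_k$ for all $k$. If $x|_{B_k}\in P_k$ for all $k$, then $x\in P$.*

*Proof.* The first claim follows from $r(S)=r(S_{k-1}\cup S)-f(S_{k-1})$ for $S\subseteq B_k$. For the second, submodularity gives, for any $S\subseteq I$,
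$$x(S\cap B_k)\le f(S_{k-1}\cup(S\cap S_k))-f(S_{k-1})\le f(S\cap S_k)-f(S\cap S_{k-1}).$$
Summing over $k$ gives $x(S)\le f(S)$. ∎

**Proposition 1.** *The following bounded arrival processes are aligned.*

(a) *In any network, $\lambda(s)=a(s)\lambda$, where $\lambda>0$ and $a(s)\ge0$.*

(b) *Every process, if $f$ takes the same value on all nonempty sets. This includes fully connected multi-stage networks with unlimited link capacities.*

(c) *In any network, every process that stays in one of finitely many polyhedral cones of positive vectors. These cones depend only on the network, and they cover the positive orthant.*

*Proof.* For (a), take $\theta(s)=a(s)\theta(\lambda)$ and $r(s)=r(\lambda)$.

For (b), factorize a nonzero $\lambda$ by $\theta_i=\lambda(I)/f(I)$ and $r_i=\lambda_i/\theta_i$. For $\lambda=0$, take $\theta=0$ and any fixed $r\in P$ with $r(I)=f(I)$. The only possible nonempty level set is $I$.

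For (c), fix a chain with all $C_k>0$. Its cone consists of the vectors $\lambda>0$ such that $\lambda(B_k)/C_k$ is nonincreasing in $k$ and
$$C_k\,\lambda(S)\le\lambda(B_k)\big(f(S_{k-1}\cup S)-f(S_{k-1})\big)\quad\text{for all }k\text{ and }S\subseteq B_k.$$
On this cone put $\theta_i=\lambda(B_k)/C_k$ and $r_i=\lambda_i/\theta_i$ for $i\in B_k$. Lemma 3 gives $r\in P$. Every $S_k$ is tight for $r$, and every level set of $\theta$ is some $S_k$. This proves alignment. By Lemmas 1 and 3, each $\lambda>0$ lies in the cone of the chain formed by the level sets of $\theta(\lambda)$. ∎

In particular, every positive rate vector outside finitely many hyperplanes has a conic neighborhood in which the arrivals may fluctuate arbitrarily.

Given an aligned process, the *load-clock policy* holds a packet that arrives at $i$ at time $s$ until time
$$\tau_i(s)=\max_{0\le u\le s}\Big(u+\int_u^s\theta_i(\xi)\,d\xi\Big),\tag{8}$$
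and then routes it to the sink without further waiting. This is the departure time from a unit-rate FCFS queue fed at rate $\theta_i$. In all three cases of Proposition 1, $\theta(s)$ is determined by $\lambda(s)$ and the network. The policy is then causal, and it needs neither $T$ nor the identity of the cone.

**Theorem 3.** *For any network and any aligned arrival process, the load-clock policy respects all capacities and is universally optimal, with*
$$Q(s,t)=\sum_{i\in I}r_i(0)\,(\tau_i(s)-t)^+.\tag{9}$$
*In case* (a) *of Proposition 1, it also minimizes $\bar D_{\max}$ among all policies.*

The proof is in Appendix A.

### B. Necessity of Alignment

Fix $T>0$. Let $U$ be a nonempty set of positive rate vectors that is closed under positive scaling. A *$U$-process* is an arrival process that is piecewise constant with finitely many pieces, takes values in $U\cup\{0\}$, and vanishes after time $T$.

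**Theorem 4.** *Suppose either that link capacities are unlimited, or that policies may buffer packets only at ingress nodes. The following are equivalent.*

(a) *For all $\lambda,\lambda'\in U$, every level set of $\theta(\lambda')$ is tight for $r(\lambda)$.*

(b) *Some causal policy is universally optimal for every $U$-process.*

(c) *Some causal policy minimizes the total squared delay for every $U$-process.*

The proof is in Appendix C. When (a) fails, it gives two processes with a common first burst on which no causal policy can be optimal for both.

## V. Performance Evaluation

All values in this section are exact and follow from (3) and (4). For the network of Section I, with $\lambda=(4,4)$, $c=(1,4)$ and $\mu=3$, they are as follows.

| Policy | Link rates | $\bar D_{\rm avg}$ | $\bar D_{\max}$ |
|---|---|---|---|
| Theorem 1 | $(1,2)$ | $T$ | $3T/2$ |
| Best layerwise proportional | $(1,1)$ | $3T/2$ | $3T/2$ |
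| Maximum link rates | $(1,4)$ | $19T/12$ | $17T/6$ |

This network has two cones, $\lambda_2\le2\lambda_1$ and $\lambda_2\ge2\lambda_1$. The load-clock policy is universally optimal for all positive bounded arrivals that stay in one of them.

The loss from layerwise proportionality can be arbitrarily large. Take $\lambda=(2,m)$, $c=(1,\infty)$ and $\mu=m+1$. Then $\theta=(2,1)$ and $\bar D^*_{\rm avg}=T/(m+2)$. A layerwise proportional policy has the same $\Gamma_p$ on both paths, and the first link forces $\Gamma_p\ge2$. Its average delay is at least $T/2$, which is $(m+2)/2$ times the optimum.

## VI. Extensions and Discussions

### A. Multi-Objective Optimization

Let $F(y)$ be nondecreasing in the link rates, such as total bandwidth or maximum link utilization. Let $y$ be an optimal loop-free static policy. By Theorem 2(c) and (6), the path flows $x_p$ form an acyclic flow with supplies $x^*$ that is at most $y$ on every link. This flow is also optimal, by Theorem 1.

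Hence minimizing $F$ over *all* min-delay loop-free static policies reduces to minimizing it over flows with supplies $x^*$. Cycles in such a flow can be cancelled without increasing $F$. For convex $F$ this is a single convex program, with no layer ratios to choose as in [1, Section VI-A].

### B. Initial Backlog

Suppose the network starts with a backlog that can be cleared in time $t_0$, and the new arrivals are aligned. Clear the backlog first, and release new packets at the times $\tau_i(s)+t_0$. This is feasible, since it shifts the load-clock policy in time.

The lower bound of Theorem 3 still applies to the new packets, because deleting the initial packets from a policy leaves a valid policy. The average delay and the largest delay of the new packets are therefore within $t_0$ of their minima, uniformly in $T$.

## VII. Conclusion and Future Work

For constant arrival rates, the nested bottlenecks of a single-commodity network determine its minimum delays and all its optimal loop-free static policies. For time-varying rates, they give a universally optimal policy as long as the arrivals are aligned.

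Theorem 4 does not cover networks that combine finite link capacities with interior buffers. There a policy can move packets past a link before it becomes a bottleneck, and we do not know the exact condition for causal optimality. Traffic with prescribed destinations is also outside our results.

## Appendix

### A. Proof of Theorem 3

**Step 1: Blocks.** Let $\mathcal L$ be the family of sets that are tight for every $r(s)$. It is closed under union and intersection. It contains $\emptyset$, $I$ and every level set of every $\theta(s)$.

Fix a maximal chain $S_0\subsetneq\dots\subsetneq S_K$ in $\mathcal L$, with blocks $B_k$ and capacities $C_k$. For $S\in\mathcal L$, the set $S_{k-1}\cup(S\cap S_k)$ belongs to $\mathcal L$, so by maximality it equals $S_{k-1}$ or $S_k$. Every member of $\mathcal L$ is thus a union of blocks.

It follows that $\theta_i(s)$ and $\tau_i(s)$ depend only on the block containing $i$. We denote their values on $B_k$ by $\theta^k(s)$ and $\tau^k(s)$. Tightness of the chain gives
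$$\sum_{i\in B_k}r_i(s)=C_k\quad\text{for all }s.\tag{10}$$

**Step 2: Feasibility.** By (8), $\tau^k$ is continuous, $\tau^k(0)=0$, $\tau^k(s)\ge s$, and
$$\tau^k(s')-\tau^k(s)\ge\int_s^{s'}\theta^k(\xi)\,d\xi\qquad(s\le s').\tag{11}$$
So $\tau^k$ is nondecreasing, and the image of the measure $\theta^k(s)\,ds$ under $\tau^k$ has a density $m_k(t)\le1$.

Let $\sigma_k(t)=\min\{s:\tau^k(s)=t\}$. Then $\sigma_k(\tau^k(s))=s$, except on the countably many intervals where $\tau^k$ is constant. By (11), those intervals have measure zero under $\theta^k(s)\,ds$. Since $\lambda_i=r_i\theta^k$ for $i\in B_k$, node $i$ releases packets at rate
$$x_i(t)=r_i(\sigma_k(t))\,m_k(t).$$
By the first part of Lemma 3, $x(t)|_{B_k}\in P_k$ for each $k$. By the second part, $x(t)\in P$.

At time $t$, route the released packets along the flow of minimum Euclidean norm with supplies $x(t)$. This flow is acyclic and depends measurably on $x(t)$. Hence the policy respects all capacities.

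By (10), block $B_k$ releases packets at total rate at most $C_k$. Its packets that arrive by time $s$ all leave by time $\tau^k(s)$. Therefore
$$Q(s,t)\le\sum_kC_k(\tau^k(s)-t)^+,$$
and the right side equals that of (9).

**Step 3: An increasing family of tight sets.** Fix $s\le t$. Let $F_i(u)=u+\int_u^s\theta_i(\xi)\,d\xi$, and let $u_i$ be its least maximizer on $[0,s]$, so that $F_i(u_i)=\tau_i(s)$. Define
$$A=\{i:\tau_i(s)>t\},\qquad R(u)=\{i\in A:u_i\le u\}\quad(0\le u\le t).$$
The sets $R(u)$ increase with $u$. We claim that they belong to $\mathcal L$.

Let $H_j$ be the smallest member of $\mathcal L$ containing $j$, and let $i\in H_j$. Then $\theta_i\ge\theta_j$ at all times, since otherwise some level set would contain $j$ but not $i$. Hence $\tau_i(s)\ge\tau_j(s)$, and $F_i-F_j$ is nonincreasing. If $u_i>u_j$, then
$$F_i(u_j)-F_i(u_i)\ge F_j(u_j)-F_j(u_i)\ge0,$$
which contradicts the choice of $u_i$. So $u_i\le u_j$.

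Thus $j\in R(u)$ implies $H_j\subseteq R(u)$. Therefore $R(u)=\bigcup_{j\in R(u)}H_j\in\mathcal L$, as claimed. In particular $R(u)$ is tight for $r(0)$, so
$$\int_0^tf(R(u))\,du=\sum_{i\in A}r_i(0)(t-u_i).\tag{12}$$

**Step 4: Lower bound for every policy.** For $X\subseteq\mathcal V$, let $\kappa(X)$ be the total capacity of the links leaving $X$, including service links. The function $\kappa$ is submodular, and $f(S)=\min_{X\supseteq S}\kappa(X)$ by the max-flow min-cut theorem. Let $X(S)$ be the smallest minimizer.

If $S\subseteq S'$, then $X(S)\cap X(S')$ contains $S$ and $X(S)\cup X(S')$ contains $S'$. By submodularity, the intersection is then a minimizer for $S$. Hence $X(S)\subseteq X(S')$. The cuts $X_u:=X(R(u))$ therefore increase with $u$.

Now take any policy. Mark the packets that arrive at a node $i\in A$ during $[u_i,s]$. The set $A$ is a union of blocks, and $u_i$ and $\theta_i$ are constant on blocks. By (10), the marked mass is
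$$\sum_{i\in A}\int_{u_i}^s\theta_i(\xi)r_i(\xi)\,d\xi=\sum_{i\in A}r_i(0)\big(\tau_i(s)-u_i\big).\tag{13}$$

A marked packet that arrives at time $u$ starts inside $X_u$. Suppose it reaches $z$ by time $t$. Consider its first link crossing, say at time $u'$, that ends outside $X_{u'}$. Because the cuts only grow, this crossing starts inside $X_{u'}$. So the packet crosses a link leaving $X_{u'}$ at time $u'\le t$.

The marked mass that departs by time $t$ is consequently at most $\int_0^t\kappa(X_u)\,du$, which equals (12). Subtracting (12) from (13) gives
$$Q(s,t)\ge\sum_{i\in A}r_i(0)(\tau_i(s)-t).$$
Together with Step 2, this proves (9) and universal optimality.

**Step 5: Maximum ingress delay.** Let $\lambda(s)=a(s)\lambda$ with $\int_0^Ta(s)\,ds>0$, and let $S$ be the set on which $\theta(\lambda)$ is largest. Under the load-clock policy,
$$\bar D_i=\frac{\int_0^Ta(s)(\tau_i(s)-s)\,ds}{\int_0^Ta(s)\,ds}.$$
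This is a nondecreasing function of $\theta_i(\lambda)$. So every node of $S$ attains the maximum value, which we call $D^*$.

Delete all arrivals outside $S$. The remaining process is aligned, with factorizations $(a(s)\theta(\lambda)\mathbf 1_S,\,r(\lambda))$, and the times $\tau_i$ for $i\in S$ are unchanged. By Steps 1–4 and Lemma 2, its minimum average delay is $D^*$.

Any policy for the full process restricts to a policy for the remaining one. It therefore gives the packets of $S$ an average delay of at least $D^*$, and so $\bar D_{\max}\ge D^*$. ∎

### B. Proof of Theorem 1

For constant arrival rates, (8) gives $\tau_i(s)=\eta_is$. An acyclic flow with supplies $x^*$ has $\gamma_i=\eta_i$ at each ingress node and $\gamma_v=1$ at every other active node. Its departure times are therefore those of the load-clock policy, and Theorem 3 gives both optimality claims. Averaging the delay $(\eta_i-1)s$ over $[0,T]$ gives $\bar D_i=(\eta_i-1)T/2$. Formula (4) follows from this and (2). ∎

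### C. Proof of Theorem 4

Under (a), every $U$-process is aligned. At times when $\lambda(s)=0$, use $\theta(s)=0$ and the vector $r$ of a fixed member of $U$. Since $\theta(s)$ is a function of $\lambda(s)$, the load-clock policy is causal. It buffers only at ingress nodes. Thus Theorem 3 gives (a)⇒(b), and Lemma 2 gives (b)⇒(c). It remains to prove (c)⇒(a). By rescaling time and mass, we may take $T=2$.

Let $x_i(t)$ be the rate at which packets from ingress node $i$ reach the sink. Under either hypothesis, $x(t)\in P$ for almost every $t$. With ingress-only buffering, packets cross the network instantaneously, so every cut constraint applies at each time. With unlimited link capacities, $f(S)$ is the total service rate of the egress nodes reachable from $S$, and the packets of $S$ can leave only through those nodes.

**Step 1: A lower bound for one burst.** Let $\nu>0$ have factorization $(\beta,\rho)$, with all $\beta_i>1$. Suppose that fluid arrives at rate $\nu$ during $[0,1]$, and that a mass $q_i$ of older packets from $i$ is present at time $0$. Put $J^*(\nu)=\frac13\sum_i\nu_i(\beta_i-1)^2$. We claim that the total squared delay $J$ of these packets satisfies
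$$J\ge J^*(\nu)+\sum_iq_i(\beta_i^2-\beta_i)+\sum_i\frac1{\beta_i}\int(t-\beta_is)^2\,d\pi_i(s,t),\tag{14}$$
where $\pi_i$ is the joint measure of the arrival and departure times of the new packets of $i$.

We may assume that $J$ is finite, so that almost every packet departs. Define the prices
$$\psi_i(t)=(1-1/\beta_i)(\beta_i^2-t^2)^+.$$
Completing the square gives, for $s\in[0,1]$ and $t\ge0$,
$$(t-s)^2+\psi_i(t)\ge(\beta_i-1)^2s^2+\psi_i(\beta_is)+\frac{(t-\beta_is)^2}{\beta_i},\tag{15}$$
with equality when $t\le\beta_i$. An older packet that departs at time $t$ has delay at least $t$. By (15) with $s=0$, its squared delay plus $\psi_i(t)$ is at least $\psi_i(0)=\beta_i^2-\beta_i$.

For fixed $t$, the price $\psi_i(t)$ is a nondecreasing function of $\beta_i$. Every level set of $\psi(t)$ is therefore a level set of $\beta$, and so is tight for $\rho$. By (1), the total price paid by all departing packets is at most
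$$\int_0^\infty\psi(t)\cdot\rho\,dt=\sum_i\int_0^1\nu_i\,\psi_i(\beta_is)\,ds.$$
Integrate (15) over the new packets, add the bound for the older packets, and subtract this bound on the total price. The result is (14).

**Step 2: The first burst determines the state.** Suppose that (a) fails for $\lambda,\lambda'\in U$, with factorizations $(\theta,r)$ and $(\theta',r')$. The vector $((\theta'_i)^2)_i$ has the same level sets as $\theta'$, so (1) gives
$$\Delta:=\sum_i(\theta_i')^2(r_i'-r_i)>0.$$
Scale $\lambda$ so that $\lambda_i>f(I)$ for all $i$. This leaves $r$ unchanged and ensures that $\theta_i>1$ and $\lambda_i>r'_i$.

Consider a causal policy as in (c), and the process with rate $\lambda$ on $[0,1)$ and no later arrivals. The load-clock policy has cost $J^*(\lambda)$ on this process. By (14) with $q=0$, the causal policy must deliver almost every packet that arrives at $i$ at time $s$ exactly at time $\theta_is$. At time $1$, it therefore still holds a mass $\lambda_i-r_i$ of packets from $i$.

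**Step 3: A second burst makes this state suboptimal.** Append arrivals at rate $b\lambda'$ on $[1,2)$, with $b$ large. By causality, the state at time $1$ is unchanged. Apply (14) from time $1$, with $\nu=b\lambda'$ and $\beta=b\theta'$. The causal policy has cost at least
$$J^*(b\lambda')+b^2\sum_i(\theta'_i)^2(\lambda_i-r_i)-O(b).$$

Compare it with the policy that, from time $0$, releases packets from each $i$ at rate $r_i'$ until none remain. This is feasible because $r'\in P$ and $\lambda_i>r_i'$, and it buffers only at ingress nodes. From time $1$, let it serve the second burst first, in order of arrival, and the rest of the first burst afterwards.

The second burst then costs exactly $J^*(b\lambda')$, and the packets served before time $1$ cost $O(1)$. The remaining mass $\lambda_i-r'_i$ at node $i$ departs by time $1+b\theta_i'+\lambda_i/r_i'$. The total cost is at most
$$J^*(b\lambda')+b^2\sum_i(\theta'_i)^2(\lambda_i-r'_i)+O(b).$$

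The cost of the causal policy exceeds this by at least $b^2\Delta-O(b)$, which is positive for large $b$. This contradicts (c). ∎
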